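# The Price of Frequency Tolerance in Rotary Retrieval: Two Clocks, Covering Minima, and Half-Block Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary retrieval can become much more expensive when its frequencies are uncertain. We determine this cost, up to constant factors, for position-only soft attention with a supplied address and a fixed number $k$ of rotation blocks. The main task has $L$ competitors on each side of the target and allows leakage $e^{-h}$.

For $k\ge2$ and coordinatewise frequency error $(1/2-\varepsilon)/L$, the optimal amplitude has order $h\max\{\varepsilon^{-2},(L/\varepsilon)^{2/k}\}$. This settles the joint critical-error limit left open in *The Price of Reliable Rotary Retrieval*. Attaining this order uniformly in $L$ and $\varepsilon$ requires exactly two adjustable frequencies.

For errors of size $s/L$ in an arbitrary fixed norm, the length exponent is a step function of $s$ that jumps exactly at the Kannan–Lovász covering minima. For every $p$-norm with $p<\infty$, we also determine the cost uniformly through each jump. At every jump before infeasibility, exactly half a block is lost. As a consequence, matching the order of the error-free $m$-block optimum under Euclidean error $s/L$, with $s$ fixed, takes exactly $m+\lfloor4s^2\rfloor$ blocks.

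## 1 Introduction

RoPE represents a displacement by a vector of phases (Su et al., 2021). Anonymous (2027), cited below as [PR], measures how much score amplitude is needed to read one prescribed position through these phases. With $k$ exact frequencies and $L$ competitors on each side, the optimum has order $hL^{2/k}$.

That paper also shows that coordinatewise frequency errors can be tolerated up to, but not including, $1/(2L)$. Any fixed fraction of this radius costs only a constant factor, provided one frequency is set to the *clock* $1/(2L)$. We ask how far this goes: *when does frequency tolerance stop being free, and what does it then cost?*

**The critical limit and a second clock.** At error $(1/2-\varepsilon)/L$, the construction in [PR] costs $O_k(h\varepsilon^{-2}L^{2/k})$. The optimal joint dependence on $\varepsilon$ and $L$ is left open there (§7 and Appendices D.4 and H). We find it for every fixed $k\ge2$, and it is smaller by a factor as large as $L^{2/k}$. The improvement uses a second clock, which cannot be avoided. If $k-1$ frequencies are frozen, the bound of [PR] has the optimal order at infinitely many lengths.

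**Tolerance is paid for in blocks.** The coordinatewise error model is exceptional. Under Euclidean error $s/L$, one block stops contributing to the length exponent each time $s$ passes $\sqrt j/2$, for $j=1,2,\dots$. For a general norm, the thresholds are its covering minima. All covering minima of the cube equal $1/2$, which explains why [PR] finds a single threshold.

**Half a block at each threshold.** For a $p$-norm with $p<\infty$, neither neighbouring exponent holds at an intermediate threshold. The cost at the $j$-th threshold, $j<k$, has order $hL^{2/(k-j+1/2)}$. We determine the width of this critical window and the cost on both sides of it.

Sections 3–5 state the three laws and explain their mechanisms. The appendices contain complete proofs.

## 2 The Robust Task and Its Resource Contract

**The retrieval interface.** We use the channel of [PR]. The target has displacement zero. Its competitors form either the interior set $S_L=\{\pm1,\dots,\pm L\}$ or the boundary set $E_L=\{-L,\dots,-1\}$. For an installed spectrum $\widehat\theta\in\mathbb R^k$, displacement $q$ receives the score $F(q\widehat\theta)$, where

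$$F(y)=\sum_{i=1}^k\big[a_i\cos2\pi y_i+b_i\sin2\pi y_i\big].$$

The amplitude of $F$ is $\sum_i(a_i^2+b_i^2)^{1/2}$. The *gap* of competitor $q$ is $F(0)-F(q\widehat\theta)$. Retrieval succeeds on a competitor set $\mathcal C$ if

$$\sum_{q\in\mathcal C}e^{F(q\widehat\theta)-F(0)}\le e^{-h}.$$

Throughout, $L\ge2$ is an integer and $h\ge\log3$.

**Errors and cost.** Fix a norm $\|\cdot\|$ on $\mathbb R^k$. At *tolerance* $s\ge0$, a nominal spectrum $\theta$ may be installed as any $\theta+e$ with $\|e\|\le s/L$. As in [PR], the error is coherent: one vector $e$ acts at all positions, including the query's address phase.

Let $\mathcal A_\theta(\mathcal C)$ be the supremum over $e$ of the infimum of successful amplitudes, and put

$$\mathcal A^*_S=\inf_\theta\mathcal A_\theta(S_L),\qquad \mathcal A^*_E=\inf_\theta\mathcal A_\theta(E_L).$$

Our lower bounds therefore allow the coefficients to depend on $e$. Each of our constructions uses one coefficient vector for all $e$. With a uniform common key, the scaled query–key norm lies between the amplitude and $\sqrt k$ times the amplitude, so the same orders hold for that cost.

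**Notation and margin.** Write $|\alpha|_{\mathbb T}$ for the distance from $\alpha$ to $\mathbb Z$, and set

$$u(y)=\max_i|y_i|_{\mathbb T},\qquad d(y)=\min_{z\in\mathbb Z^k}\|y-z\|.$$

The *margin* of displacement $q$ is $d(q\theta)-sq/L$. Define

$$R_\theta=\min_{1\le q\le L}\big(d(q\theta)-sq/L\big)_+.$$

The argument of [PR] gives $\mathcal A_\theta(S_L)\asymp h/R_\theta^2$ (Lemma 5). The problem is to optimize $R_\theta$ over all spectra. Constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $k$ and the norm, unless stated otherwise.

## 3 The Sharp Cost Near the Critical Radius

A frequency is *adjustable* if it may depend on both length and tolerance. It is *frozen* if it depends on neither.

**Theorem 1 (Joint critical limit and exactly two adjustable frequencies).** *Fix $k\ge2$, use the maximum norm, and let $s=1/2-\varepsilon$ with $0<\varepsilon\le1/2$.*

*(a) Uniformly in $L,\varepsilon,h$,*

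$$\mathcal A_S^*\asymp h\max\Big\{\varepsilon^{-2},\ (L/\varepsilon)^{2/k}\Big\}.\tag{1}$$

*Two adjustable and $k-2$ frozen frequencies attain this order.*

*(b) For every frozen $\eta\in\mathbb R^{k-1}$, there are $c_\eta>0$ and infinitely many $L$ such that*

$$\mathcal A_{(\eta,\phi)}(S_L)\ge c_\eta\,h\,\varepsilon^{-2}L^{2/k}\qquad\text{for all }\phi\in\mathbb R\text{ and all }\varepsilon,h.\tag{2}$$

At $\varepsilon=1/L$, the ratio of (2) to (1) grows as $L^{2/k}$. Hence one adjustable frequency cannot attain (1) uniformly. This is consistent with Theorem 3 of [PR], which holds $\varepsilon$ fixed.

### 3.1 Why a second clock helps

Write $x=q/L$. The clock $1/(2L)$ has phase $x/2$, but error can remove all except $\varepsilon x$ of it. In the one-clock design, the frozen frequencies protect displacements only up to $x\approx L^{-1/k}$. The weakened clock takes over there, with margin $\varepsilon L^{-1/k}$.

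A faster clock $1/(2XL)$ loses at most half its phase to error when $X$ is small. It postpones the handover until $x=X$, giving margin at least a constant times

$$\min\{\varepsilon X,\ (XL)^{-1/(k-1)}\}.$$

Optimizing $X$ gives (1).

### 3.2 Why no spectrum does better

We show that a spectrum beating (1) would have to contain a clock $\alpha/L$ with $\alpha$ close to $1/2$. If $\alpha\le1/2+4\varepsilon$, this clock is ineffective on a long initial segment, and the other $k-1$ frequencies must separate that segment alone.

If $\alpha>1/2+4\varepsilon$, the clock fails on the last $\varepsilon L$ displacements. Their phases are then confined in two coordinates at once, to a set of volume $O(\varepsilon^2)$. In both cases, packing gives $R_\theta^k\lesssim\varepsilon/L$ (Appendix C).

## 4 Error Geometry and the Number of Useful Blocks

The covering minima of a norm (Kannan & Lovász, 1988) are

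$$\mu_j=\sup\{\operatorname{dist}(P,\mathbb Z^k):P\subset\mathbb R^k\text{ affine},\ \dim P=k-j\}.$$

They satisfy $0=\mu_0<\mu_1\le\dots\le\mu_k=\max_y d(y)$.

**Theorem 2 (The tolerance staircase).** *Fix any norm on $\mathbb R^k$, an index $1\le j\le k$, and a tolerance $\mu_{j-1}<s<\mu_j$. Then*

$$\mathcal A_S^*\asymp hL^{2/(k-j+1)},\qquad \mathcal A_E^*\asymp hL^{2/(k-j+2)},\tag{3}$$

*with constants that may also depend on $s$. For $s\ge\mu_k$, both costs are infinite.*

For $j=1$ these are the error-free orders of [PR, Proposition 2]. Each covering minimum below $s$ removes one block. The boundary task keeps its one-block advantage on every step.

**Why covering minima appear.** The pairs $(q/L,q\theta-z)$ form a lattice of determinant $1/L$, and feasibility requires it to avoid a cone of aperture $s$. Suppose it had $k-j+2$ independent short vectors. Lattice points would then be nearly dense in their span. That span meets the hyperplane $x=1$ in an affine space of codimension $j-1$, which passes within $\mu_{j-1}$ of an integer point. Since $s>\mu_{j-1}$, a lattice point would enter the cone. So the small determinant must be shared among at most $k-j+1$ directions (Appendices B and D).

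**The thresholds for $p$-norms.** An affine space of dimension $k-j$ projects bijectively onto some $k-j$ coordinates. It therefore contains a point supported on the other $j$. Rounding that point bounds $\mu_j$ from above, and the space $y_1=\dots=y_j=1/2$ attains the bound. Thus

$$\mu_j=j^{1/p}/2\qquad(1\le j\le k,\ 1\le p\le\infty).\tag{4}$$

## 5 Half a Block at Each Threshold

For finite $p$, the following law covers every feasible tolerance, including tolerances that vary with $L$.

**Theorem 3 (Complete interior law for finite $p$).** *Fix $k\ge1$ and the $p$-norm with $1\le p<\infty$. Given $0\le s<\mu_k$, let $\mu_j$ be a nearest threshold among $\mu_1,\dots,\mu_k$. Put*

$$t=s-\mu_j,\qquad \ell=k-j,\qquad w=L^{-1/(2\ell+1)}.$$

*If $\ell\ge1$, then uniformly in $L,s,h$,*

$$\mathcal A_S^*\asymp h\cdot\begin{cases}(L/|t|)^{2/(\ell+1)},&t\le-w,\\[2pt] L^{2/(\ell+1/2)},&|t|\le w,\\[2pt](Lt)^{2/\ell},&t\ge w.\end{cases}\tag{5}$$

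*If $\ell=0$, then $\mathcal A_S^*\asymp h(L/|t|)^2$, with the same uniformity.*

For example, three blocks under Euclidean error give these exponents.

| Tolerance $s$ | $[0,\frac12)$ | $\frac12$ | $(\frac12,\frac{\sqrt2}2)$ | $\frac{\sqrt2}2$ | $(\frac{\sqrt2}2,\frac{\sqrt3}2)$ | $\ge\frac{\sqrt3}2$ |
|---|---|---|---|---|---|---|
| Exponent of $L$ | $2/3$ | $4/5$ | $1$ | $4/3$ | $2$ | infeasible |

**Where the half block comes from.** At $s=\mu_j$, run $j$ clocks slightly fast, at $(1+\gamma)/(2L)$. They provide margin of order $\gamma x$ until they overshoot near $x=1$. One further clock, of period about $\gamma L$, repairs both ends of the window. It separates the first $\gamma L$ displacements, and it is tuned to reach phase $1/2$ at $q=L$. The resulting margin is at least a constant times $\min\{\gamma^2,(\gamma L)^{-1/\ell}\}$, which is largest at $\gamma=w$. Appendix E shows that no spectrum improves this order.

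**Corollary 4 (Exact block and clock counts).** *Fix $m\ge1$, $s>0$ and $1\le p<\infty$. Under $p$-norm error $s/L$, the least $k$ for which $\mathcal A_S^*=O(hL^{2/m})$ at all lengths is*

$$k=m+\lfloor(2s)^p\rfloor.$$

*If $(2s)^p$ is not an integer, then $\lceil(2s)^p\rceil$ adjustable frequencies suffice for this order. With fewer, robust retrieval is impossible at infinitely many lengths, whatever finite set of frequencies is frozen.*

## 6 Related Work and Scope of Comparison

**Robust rotary retrieval.** The closest work is [PR]. We take from it the model, the conversion from margin to amplitude, the pairing of a clock with badly approximable frequencies, and the use of a score gradient for boundary tasks. Near the critical radius, its bounds leave the interior optimum between $h\max\{\varepsilon^{-2},L^{2/k}\}$ and $h\varepsilon^{-2}L^{2/k}$. Theorem 1 shows that neither is the right order in general.

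Other work studies frequency rescaling (Peng et al., 2023), finite-precision expressivity (Jerad et al., 2026), and bounds on the base of a geometric spectrum (Liu, 2026). We know of no earlier optimal amplitude law near the critical radius or beyond the first covering minimum.

**Inherited geometry.** Covering minima are due to Kannan & Lovász (1988). González Merino & Henze (2016) study them for unconditional bodies and record (4) for $p=1,\infty$.

The correspondence between regions free of small-denominator rationals and lattices avoiding a cone is standard (Marklof, 2023; Artiles, 2023). Strömbergsson (2010) analyses lattices that avoid large convex sets by reducing to hyperplane sections, a principle we also use. Those works concern random points or random lattices. Our problem is extremal, and asks for the largest clearance from the cone.

## 7 Discussion and Limitations

The error norm determines how many blocks remain useful, and the distance to a threshold determines the remaining cost. For the cube, a second adjustable frequency is necessary and sufficient for uniform optimality on the interior task.

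All results concern the position-only channel with coherent, worst-case errors. The dimension is fixed and the constants are not optimized, so the orders need not be visible at practical head widths. Theorems 1 and 3 concern the interior task. We do not determine the critical windows for boundary tasks or for general norms.

## AI Use Statement

An AI system derived the results and wrote this manuscript. The proofs use no numerical computation and have not been machine-verified.

## A Standard Tools and Elementary Reductions

### A.1 Classical facts

We use the following results. For the first three, see Cassels (1957).

- **Minkowski.** In dimension $n$, an origin-symmetric convex body with no nonzero lattice point has volume at most $2^n$ times the lattice determinant. For a fixed norm, the product of the successive minima is at most a constant times the determinant.
- **Dirichlet and bad approximability.** For $\eta\in\mathbb R^n$, infinitely many $q\ge1$ satisfy $u(q\eta)\le q^{-1/n}$. Some vectors, such as $\eta_i=2^{i/(n+1)}$, satisfy $u(q\eta)\ge\kappa q^{-1/n}$ for a constant $\kappa>0$ and all $q\ge1$. We fix one such *badly approximable* vector in each dimension. In dimension zero it is empty and $u=0$.
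- **Kronecker.** For a linear subspace $V$, the closure of $V+\mathbb Z^k$ is $V'+\mathbb Z^k$ for a rational subspace $V'\supseteq V$.
- **Recurrence.** For every $\eta$ and $\delta>0$, the set of integers $q\ge0$ with $u(q\eta)\le\delta$ has bounded gaps.

Steps of length at most $1/4$ cannot jump over the arc $(1/4,3/4)$. Hence

$$|i\alpha|_{\mathbb T}\le\tfrac14\ \text{ for }1\le i\le n\quad\Longrightarrow\quad|\alpha|_{\mathbb T}\le\tfrac1{4n}.\tag{6}$$

The points $q\theta$, $0\le q\le L$, are $R_\theta$-separated on the torus. A volume comparison and the displacement $q=L$ give, respectively,

$$R_\theta\lesssim L^{-1/k},\qquad R_\theta\le(\mu_k-s)_+.\tag{7}$$

### A.2 From margin to amplitude

We use the following *shell estimate*. Suppose each competitor $q$ has gap at least $Kf(q)$, where $f\ge1$, and at most $Cn^C$ competitors have $f\le n$. Then leakage is at most $\sum_{n\ge1}C(n+1)^Ce^{-Kn}$. This is at most $e^{-h}$ when $K$ is a sufficiently large constant multiple of $h$.

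**Lemma 5 (After [PR, Theorem 3]).** *For every norm, $\mathcal A_\theta(S_L)\asymp h/R_\theta^2$. If $R_\theta=0$, both $\mathcal A_\theta(S_L)$ and $\mathcal A_\theta(E_L)$ are infinite.*

*Proof.* Moving straight towards a nearest integer point shows that

$$\min_{\|e\|\le s/L}d(q(\theta+e))=(d(q\theta)-sq/L)_+.$$

So some installed spectrum has competitors $\pm q$ with phases $\pm y$, where $\|y\|=R=R_\theta$. If $R=0$, both gaps vanish. Otherwise, at amplitude $A$, the two gaps sum to $2\sum_ia_i(1-\cos2\pi y_i)\lesssim AR^2$. Each must be at least $h$, which proves the lower bound.

For the upper bound take $a_i=A/k$ and $b_i=0$. The gap at $q$ is then $\gtrsim A\,d(q\widehat\theta)^2$. For every installed spectrum, the points $q\widehat\theta$, $0\le q\le L$, are $R$-separated. Thus $f(q)=d(q\widehat\theta)^2/R^2$ is at least one, and $O(n^{k/2})$ competitors have $f\le n$. Apply the shell estimate. □

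### A.3 The second clock

**Lemma 6 (Short displacements).** *Use a $p$-norm, $1\le p\le\infty$. Let $\ell\ge1$, $0<X\le1$ and $4sX\le1$. Suppose the coordinates of $\theta$ include $1/(2XL)$ and the badly approximable vector $\eta\in\mathbb R^{\ell-1}$. Then every $1\le q\le XL$ has margin $\gtrsim(XL)^{-1/\ell}$.*

*Proof.* Put $Q=XL$. The clock gives $d(q\theta)\ge q/(2Q)\ge2sq/L$. The margin is therefore at least

$$\tfrac12d(q\theta)\ge\tfrac12\max\{q/(2Q),\,u(q\eta)\}.$$

If $q\ge Q^{(\ell-1)/\ell}$, the first term is $\gtrsim Q^{-1/\ell}$. Otherwise $\ell\ge2$, and the second term is at least $\kappa Q^{-1/\ell}$. □

Now let $j\ge1$, $\ell=k-j\ge1$ and $s=\mu_j-\varepsilon$, with $0<\varepsilon\le1/2$. Choose

$$\theta=\Big(\underbrace{\tfrac1{2L},\dots,\tfrac1{2L}}_{j},\ \tfrac1{2XL},\ \eta\Big),\qquad X=\frac1{2k}\min\big\{1,(\varepsilon^\ell L)^{-1/(\ell+1)}\big\}.$$

For $q\ge XL$, the first $j$ coordinates give margin at least $\varepsilon X$. Since $s\le k/2$, Lemma 6 covers $q\le XL$. Using $XL\le(L/\varepsilon)^{\ell/(\ell+1)}$, we obtain

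$$R_\theta\gtrsim\min\{\varepsilon,\ (\varepsilon/L)^{1/(\ell+1)}\}.\tag{8}$$

## B The Return Lattice and Its Short Directions

Fix a spectrum with $R=R_\theta>0$, so that $s+R\le\mu_k$. The lattice

$$\Lambda=\{(q/L,\ q\theta-z):q\in\mathbb Z,\ z\in\mathbb Z^k\}\subset\mathbb R^{1+k}$$

has determinant $1/L$, contains $\{0\}\times\mathbb Z^k$, and satisfies

$$(x,y)\in\Lambda,\quad0<|x|\le1\quad\Longrightarrow\quad\|y\|\ge s|x|+R.\tag{9}$$

Let $\lambda_1\le\dots\le\lambda_{k+1}$ be its successive minima for the norm $\max\{|x|,\|y\|\}$. Choose independent lattice vectors $v_i$ attaining them, signed so that their $x$-coordinates are nonnegative. Put $W_n=\operatorname{span}(v_1,\dots,v_n)$.

Nonzero lattice vectors with $x=0$ or $|x|>1$ have norm $\gtrsim1$. Together with (9), this gives $\lambda_1\gtrsim R$.

**Lemma 7 (Covering minima bound successive minima).** *Let $C_0=(k+1)(1+\mu_k)$.*

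*(i) Every $(x,y)\in W_n+\Lambda$ with $0\le x\le1$ satisfies $\|y\|\ge sx-C_0\lambda_n$.*

*(ii) For $0\le i\le k$, we have $\lambda_{k+1-i}\gtrsim s-\mu_i$.*

*Proof.* Write $(x,y)$ as a lattice point plus a real combination of $v_1,\dots,v_n$, and round every coefficient down. This gives $(x',y')\in\Lambda$ with

$$x-n\lambda_n\le x'\le x,\qquad\|y-y'\|\le n\lambda_n.$$

We have $\|y'\|\ge sx'$, by (9) if $x'>0$ and trivially otherwise. Part (i) follows.

For (ii), put $n=k+1-i$. If $W_n\subset\{x=0\}$, then $\lambda_n\gtrsim1\gtrsim s$. Otherwise $P=\{y:(1,y)\in W_n\}$ is affine of dimension $k-i$. By (i), $\operatorname{dist}(P,\mathbb Z^k)\ge s-C_0\lambda_n$. By definition, this distance is at most $\mu_i$. □

Suppose $s-\mu_{j-1}\gtrsim1$, and put $\ell=k-j$. Part (ii) gives $\lambda_{\ell+2},\dots,\lambda_{k+1}\gtrsim1$. Minkowski's second theorem then yields

$$R^{\ell+1}\lesssim R^\ell\lambda_{\ell+1}\lesssim\lambda_1\cdots\lambda_{\ell+1}\lesssim1/L.\tag{10}$$

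By Hadamard's inequality, also

$$\det(\Lambda\cap W_{\ell+1})\lesssim1/L.\tag{11}$$

## C Complete Proof of the Critical-Radius Law

In this appendix $d=u$ and $s=1/2-\varepsilon$.

### C.1 Proof of Theorem 1(a)

The upper bound follows from (8) with $j=1$, together with Lemma 5. Only the two clocks depend on $L$ and $\varepsilon$.

For the lower bound, fix $\theta$ with $R=R_\theta>0$. By (7), $R\le\varepsilon$. It remains to prove

$$R^k\lesssim\varepsilon/L.\tag{12}$$

If $\varepsilon\ge1/100$, this follows from (7). Assume $\varepsilon<1/100$. Then (10), with $j=1$, gives $R^{k-1}\lambda_k\lesssim1/L$. If $C_0\lambda_k>1/100$, multiplying by $R\le\varepsilon$ proves (12). So assume also $C_0\lambda_k\le1/100$.

**One coordinate is a clock.** The hyperplane $W_k$ is spanned by lattice vectors. Hence there is a linear form $f(x,y)=\nu\cdot y-\alpha x$ with kernel $W_k$ and $f(\Lambda)=\mathbb Z$. It follows that

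$$\nu\in\mathbb Z^k,\qquad\nu\cdot\theta-\alpha/L\in\mathbb Z,\qquad W_k+\Lambda=f^{-1}(\mathbb Z).$$

Since $\lambda_k<1$, we have $W_k\ne\{x=0\}$, so $\nu\ne0$. For each $x$, the set $f^{-1}(\mathbb Z)$ contains a point $(x,y)$ with $\|y\|_\infty=|\alpha x|_{\mathbb T}/\|\nu\|_1$. Lemma 7(i) gives

$$\frac{|\alpha x|_{\mathbb T}}{\|\nu\|_1}\ge\frac x2-\frac1{50}\qquad(0\le x\le1).$$

Taking $x=1$ forces $\|\nu\|_1=1$ and $|\alpha|_{\mathbb T}\ge0.48$. Permuting coordinates, changing their signs and adding integers all preserve $R$. We may thus assume $\theta_1=\alpha/L$ with $\alpha\ge0$.

The right side above is positive for $x\ge1/10$. So $[\alpha/10,\alpha]$ contains no integer, and $\alpha<10/9$. Consequently $0.48\le\alpha\le0.52$.

**Case 1: $\alpha\le1/2+4\varepsilon$.** Put $Q=RL/(10\varepsilon)\le L$. For $1\le q\le Q$,

$$|q\theta_1|_{\mathbb T}-sq/L\le5\varepsilon q/L<R.$$

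The remaining coordinates $\theta'$ must therefore satisfy $u(q\theta')\ge R$. The $\lfloor Q\rfloor+1$ points $q\theta'$, $0\le q\le Q$, are $R$-separated in a torus of dimension $k-1$. Thus $QR^{k-1}\le1$, which gives (12).

**Case 2: $\alpha>1/2+4\varepsilon$.** More than $\varepsilon L$ integers $q$ have $x=q/L\in[1-\varepsilon,1]$. For each of them,

$$(\alpha+s)x>(1+3\varepsilon)(1-\varepsilon)>1,\qquad\text{so}\qquad|q\theta_1|_{\mathbb T}\le1-\alpha x<sx.$$

Some coordinate $i\ne1$ must then satisfy $|q\theta_i|_{\mathbb T}\ge sx\ge1/2-2\varepsilon$.

All these points $q\theta$ have their first coordinate in one arc of length $\varepsilon$. Each has another coordinate in the arc of length $4\varepsilon$ centred at $1/2$. The open cubes of side $R\le\varepsilon$ centred at these points are disjoint, and they lie in a set of volume at most $(k-1)(2\varepsilon)(5\varepsilon)$. Hence $\varepsilon LR^k\le10k\varepsilon^2$, proving (12). □

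### C.2 Proof of Theorem 1(b)

Constants here may depend on $\eta$. No arithmetic assumption is made on $\eta$.

Let $\mathcal B$ be the set of integers $n\ge0$ with $u(n\eta)\le1/8$, and let $D=\gcd\mathcal B$. By recurrence, $\mathcal B$ has bounded gaps. Every nonnegative multiple of $D$ is thus an element of $\mathcal B$ plus one of finitely many nonnegative multiples of $D$. Each of the latter is an integer combination of elements of $\mathcal B$.

Consequently there are constants $M,G\ge1$ such that every multiple $n\ge0$ of $D$ is a signed sum of at most $M$ elements of $\mathcal B\cap[0,\max\{n,G\}]$, with repetition allowed. Put $\tau=1/(16M)$.

For $\varepsilon>\tau$, (2) follows at every length from (7) and Lemma 5. It is also trivial if $R_{(\eta,\phi)}=0$. Assume from now on that $\varepsilon\le\tau$ and $R_{(\eta,\phi)}>0$.

**The adjustable frequency is forced.** Write $|D\phi|_{\mathbb T}=D\alpha/L$, so that $|q\phi|_{\mathbb T}=|\alpha q/L|_{\mathbb T}$ whenever $D$ divides $q$. We claim that

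$$\alpha<1/2+\varepsilon\tag{13}$$

for all $L\in\mathcal B$ beyond a bound depending only on $\eta$.

Take $n\in\mathcal B\cap[0,\tau L]$ and $q=L-n$. Then $u(q\eta)\le1/4$, whereas $sq/L\ge1/2-2\tau>1/4$. A positive margin therefore requires $q\phi$ to lie within $2\tau$ of $1/2$ modulo one. Comparison with the case $n=0$ gives $|n\phi|_{\mathbb T}\le4\tau$.

Once $\tau L\ge G$, it follows that $|n\phi|_{\mathbb T}\le4\tau M=1/4$ for every multiple $n$ of $D$ in $[0,\tau L]$. By (6), $\alpha\le1/(2\tau)$ for large $L$.

Suppose $\alpha\ge1$. Recurrence for $D\eta$ provides a multiple $q$ of $D$ with

$$L/\alpha-O(1)\le q\le L/\alpha,\qquad u(q\eta)\le\tau/4.$$

For large $L$ we have $\tau L\le q\le L$, so $sq/L\ge\tau/4$. But $|q\phi|_{\mathbb T}=O(1/L)$, so $q$ has nonpositive margin, a contradiction.

Thus $\alpha<1$. At $q=L$, a positive margin requires $|\alpha|_{\mathbb T}>s$. This proves (13).

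**A frozen return exposes the clock.** By Dirichlet's theorem, infinitely many $n$ satisfy $u(nD\eta)\le n^{-1/(k-1)}$. For such an $n$, put $q=nD$, and let $L$ be the largest element of $\mathcal B$ not exceeding $qn^{1/(k-1)}/4$. These lengths depend only on $\eta$. For large $n$,

$$q\le L,\qquad q/L\asymp L^{-1/k},\qquad u(q\eta)\le q/(4L)\le sq/L.$$

Only $\phi$ can give this displacement a positive margin. By (13),

$$R_{(\eta,\phi)}\le(\alpha-s)q/L\le2\varepsilon q/L\lesssim\varepsilon L^{-1/k}.$$

Lemma 5 gives (2). □

## D Complete Proof of the Tolerance Staircase

For $s\ge\mu_k$, (7) and Lemma 5 show that both costs are infinite. Fix $\mu_{j-1}<s<\mu_j$ and put $\ell=k-j$. Constants in this appendix may depend on $s$.

### D.1 Lower bounds

We may assume $R_\theta>0$. The interior bound follows from (10) and Lemma 5.

For the boundary bound, take $e=0$ and a successful score with amplitude $A$ and sine coefficients $b$. Since $|b\cdot y|\le A\|y\|_\infty$, for $0<r\le1$ the symmetric convex body

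$$\{(x,y)\in W_{\ell+1}:|x|\le r,\ \|y\|\le r,\ |b\cdot y|\le Ar^2\}$$

has $(\ell+1)$-dimensional volume $\gtrsim r^{\ell+2}$. Take $r=CL^{-1/(\ell+2)}$ with $C$ a large constant, and suppose $L$ is large. By (11) and Minkowski's first theorem, the body contains a nonzero lattice point. As $r$ is small, this point has $0<|x|\le1$.

After a sign change, the point represents a competitor in $E_L$. Taylor's theorem bounds its gap:

$$h\le F(0)-F(y)\le2\pi|b\cdot y|+2\pi^2A\|y\|_\infty^2\lesssim Ar^2.$$

Thus $A\gtrsim hL^{2/(\ell+2)}$. For bounded $L$, use $2A\ge h$.

### D.2 A spectrum for both tasks

Since $s<\mu_j$, some affine space $\xi+V$ of dimension $\ell$ has distance $\rho>s$ from $\mathbb Z^k$. We may take $V$ rational. Indeed, replacing $V$ by its Kronecker enlargement preserves the distance, and passing to a rational $\ell$-dimensional subspace cannot reduce it. The distance is then attained, so after an integer translation we may assume $\|\xi\|=\rho$.

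Let the columns of $B$ be a basis of $V\cap\mathbb Z^k$, and let $\eta\in\mathbb R^\ell$ be badly approximable. Set

$$\theta=\xi/L+B\eta.\tag{14}$$

Fix an admissible error $e$ and $1\le q\le L$. Put $x=q/L$, and let $y=q(\theta+e)-z$ be a shortest representative. Then

$$y=(\xi+qB\eta-z)-(1-x)\xi+qe,$$

so $\|y\|\ge\rho-(1-x)\rho-sx=(\rho-s)x$. It follows that

$$\|qB\eta-z\|\le\|y\|+(\rho+s)x\lesssim\|y\|.\tag{15}$$

The matrix $B$ has an integer left inverse, so (15) gives $u(q\eta)\lesssim\|y\|$. Therefore

$$\|y\|\gtrsim q/L+u(q\eta)\gtrsim L^{-1/(\ell+1)},$$

where the last step splits at $q=L^{\ell/(\ell+1)}$. Thus $R_\theta\gtrsim L^{-1/(\ell+1)}$, which proves the interior upper bound.

### D.3 The boundary score

We have $\operatorname{dist}(\xi,V)=\rho$. By Hahn–Banach, there is $g\perp V$ with $g\cdot\xi=\rho$ and $|g\cdot v|\le\|v\|$ for all $v$. For a small constant $\beta>0$, take

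$$F(v)=A\sum_i\big(\cos2\pi v_i+\beta g_i\sin2\pi v_i\big).$$

Its amplitude is $O(A)$. With $x,y,z$ as above, the gap at $-q$ is at least

$$A\big[(c-C\beta)\|y\|^2+2\pi\beta\,g\cdot y\big]$$

for constants $c,C>0$.

Integer points outside the rational space $V$ stay a fixed distance from it. If $\|y\|$ is below a suitable constant, (15) therefore forces $z\in V$. In that case

$$g\cdot y=x\,g\cdot(\xi+Le)\ge(\rho-s)x.$$

If $\|y\|$ is above that constant, both $x$ and $|g\cdot y|$ are $O(\|y\|^2)$. For small fixed $\beta$, in either case the gap is

$$\gtrsim A(x+\|y\|^2)\gtrsim A\big(q/L+u(q\eta)^2\big).$$

Put $r=L^{-1/(\ell+2)}$. Splitting at $q=r^{-\ell}$ shows that $q/L+u(q\eta)^2\gtrsim r^2$.

If this quantity is at most $nr^2$, where $n\ge1$, then $q\le nr^{-\ell}$ and $u(q\eta)\le\sqrt n\,r$. For $\ell\ge1$, the corresponding points $q\eta$ are $\kappa n^{-1/\ell}r$-separated, so there are $O(n^{1+\ell/2})$ of them. For $\ell=0$ there are at most $n$ such $q$. By the shell estimate, $A=O(h/r^2)$ succeeds for every $e$. This completes the proof of Theorem 2. □

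## E Complete Proof of the Threshold Law

Throughout, the norm is the $p$-norm with $p<\infty$. The notation is that of Theorem 3, and (4) gives $|t|\le1/2$.

### E.1 Nearly extremal rays are rigid

For $y\in\mathbb R^j$ and every coordinate $i$,

$$\tfrac12-|y_i|_{\mathbb T}\le jp\,(\mu_j-d(y)).\tag{16}$$

To see this, call the left side $\omega$. Then $d(y)^p\le2^{-p}(j-2\omega)$. Concavity and $2\mu_j\ge1$ give $d(y)\le\mu_j-\omega/(jp)$.

**Lemma 8 (Ray rigidity).** *There are $\delta_0,C>0$, depending on $j$ and $p$, with the following property. If $\xi\in\mathbb R^j$, $0\le\delta\le\delta_0$, and*

$$d(x\xi)\ge\mu_jx-\delta\qquad(0\le x\le1),$$

*then $|\xi_i|\le1/2+C\delta$ for every $i$.*

*Proof.* Put $\tau=1/(16jp\mu_j)\le1/8$, and assume $\delta\le1/(16jp)$. By (16), $x\xi_i$ stays within $1/8$ of $\mathbb Z+1/2$ for $x\in[1-\tau,1]$. By continuity it stays near a single point $m_i/2$, with $m_i$ odd.

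Applying (16) at $x=1$ gives $|\xi_i-m_i/2|\le jp\delta$. At $x=1-\tau$, therefore,

$$|x\xi_i|_{\mathbb T}=\tfrac12-|x\xi_i-m_i/2|\le\tfrac12(1-\tau|m_i|)+jp\delta.$$

If some $|m_i|\ge3$, this yields

$$d((1-\tau)\xi)\le\tfrac12\big[(j-1)(1-\tau)^p+(1-3\tau)^p\big]^{1/p}+O(\delta).$$

The first term is smaller than $\mu_j(1-\tau)$ by a positive constant. For small $\delta$ this contradicts the hypothesis. Hence every $|m_i|=1$. □

### E.2 Lower bounds on amplitude when $\ell\ge1$

Fix $\theta$ with $R=R_\theta>0$. We prove

$$R\lesssim\max\{w^2,(|t|/L)^{1/(\ell+1)}\},\qquad\text{and}\qquad R\lesssim(Lt)^{-1/\ell}\ \text{ if }t>0.\tag{17}$$

The two terms in the maximum agree at $|t|=w$. By Lemma 5, (17) therefore gives all three lower bounds in (5).

If $s<1/4$, then $j=1$ and $t<-1/4$, so (7) suffices. Otherwise the choice of a nearest threshold ensures $s-\mu_{j-1}\gtrsim1$. Put $T=1/(LR^\ell)$. Equation (10) gives

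$$R\lesssim\lambda_{\ell+1}\lesssim T.$$

Lemma 7(ii), with $i=j$, now gives $t\lesssim T$. This is the second bound in (17).

For the first bound, we show that

$$R\lesssim T(T+|t|).\tag{18}$$

Since $R\lesssim T$, we may assume that $T+|t|$ is below any prescribed constant. Then $\lambda_{\ell+1}<1$, so $W=W_{\ell+1}$ is not contained in $\{x=0\}$. Its slice at $x=1$ has dimension $\ell$, and so contains a point $(1,\xi)$ with $\xi$ supported on $j$ coordinates.

For every $z\in\mathbb Z^k$, the point $(x,x\xi-z)$ lies in $W+\Lambda$. Lemma 7(i) gives

$$d(x\xi)\ge\mu_jx-O(T+|t|)\qquad(0\le x\le1).$$

By Lemma 8, $\|\xi\|\le s+\gamma$, where $\gamma$ is a constant multiple of $T+|t|$.

Put $X=\min\{1,R/(4\gamma)\}$ and consider the symmetric convex body

$$K=\{(x,y)\in W:|x|\le X,\ \|y-x\xi\|\le R/4\}.$$

Its points satisfy $\|y\|\le s|x|+R/2$. By (9), it contains no lattice point with $x\ne0$. Since $R\lesssim T$ is small, it contains no nonzero lattice point with $x=0$ either.

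Each slice of $K$ at fixed $x\in[-X,X]$ is an $\ell$-dimensional ball of radius $R/4$. So $K$ has volume $\gtrsim XR^\ell$. Minkowski's first theorem and (11) give $X\lesssim T$. As $T$ is small, $X<1$. Thus $R=4\gamma X$, which proves (18).

By (18), either $R\lesssim T^2$ or $R\lesssim T|t|$. Substituting $T=1/(LR^\ell)$ gives $R\lesssim w^2$ in the first case and $R^{\ell+1}\lesssim|t|/L$ in the second. This proves (17).

### E.3 Matching constructions when $\ell\ge1$

For $t\le-w$, apply (8) with $\varepsilon=|t|$. Here $\varepsilon^\ell L\ge1$, so the minimum in (8) is $(|t|/L)^{1/(\ell+1)}$, as required.

For $t\ge-w$, put $\gamma=\max\{4t,w\}$. The remaining two upper bounds in (5) both follow from a spectrum with

$$R_\theta\gtrsim(\gamma L)^{-1/\ell}.\tag{19}$$

Let $\gamma_0>0$ be a sufficiently small constant. If $\gamma>\gamma_0$, use (14) at the fixed tolerance $(\mu_j+\mu_{j+1})/2\ge s$. It has $R_\theta\gtrsim L^{-1/\ell}$, which gives (19).

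If $\gamma\le\gamma_0$, choose $N\in\mathbb Z+1/2$ in $[1/(8\gamma),1/(4\gamma)]$. With $\eta\in\mathbb R^{\ell-1}$ badly approximable, set

$$\theta=\Big(\underbrace{\tfrac{1+\gamma}{2L},\dots,\tfrac{1+\gamma}{2L}}_{j},\ \tfrac NL,\ \eta\Big),\qquad X=\frac1{2N}\in[2\gamma,4\gamma].$$

Note that $s\le\mu_j+\gamma/4$. There are three ranges of $x=q/L$.

1. For $x\le X$, Lemma 6 gives margin $\gtrsim(\gamma L)^{-1/\ell}$.
2. For $X\le x\le1/(1+\gamma)$, the first $j$ coordinates give $d(q\theta)\ge\mu_j(1+\gamma)x$. The margin is at least $\gamma x/4\ge\gamma^2/2$.
3. For $1/(1+\gamma)\le x\le1$, each of those $j$ phases is at least $(1-\gamma)/2$ from $\mathbb Z$. Also $Nx\in[N-1/4,N]$, so $|Nx|_{\mathbb T}\ge1/4$. Hence
$$d(q\theta)\ge\tfrac12\big[j(1-\gamma)^p+2^{-p}\big]^{1/p},$$
which exceeds $s$ by a positive constant when $\gamma_0$ is small.

Since $\gamma\ge w$, we have $\gamma^2\ge(\gamma L)^{-1/\ell}$. This proves (19).

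### E.4 The last threshold

Let $\ell=0$ and $\varepsilon=|t|=\mu_k-s$. Taking every frequency equal to $1/(2L)$ gives $R_\theta=\varepsilon/L$.

Conversely, let $R=R_\theta>0$. By (7) and (10), $R\le\varepsilon$ and $R\lesssim1/L$. To prove $R\lesssim\varepsilon/L$, we may therefore assume that $\varepsilon$ is small and $L$ is large.

Put $\tau=1/(16kp\mu_k)$. By (16), for $(1-\tau)L\le q\le L$, every coordinate of $q\theta$ is within $1/8$ of $1/2$ modulo one. Taking differences gives $u(n\theta)\le1/4$ for $1\le n\le\tau L$. By (6), $\theta\equiv\xi/L$ modulo $\mathbb Z^k$, with $\|\xi\|=O(1)$.

Interpolating between the points $x=q/L$ gives

$$d(x\xi)\ge\mu_kx-\varepsilon-O(1/L)\qquad(0\le x\le1).$$

Lemma 8 implies $|\xi_i|<1$. The displacement $q=L$ gives $d(\xi)\ge\mu_k-\varepsilon$, so (16) improves this to $|\xi_i|\le1/2+kp\varepsilon$. Finally, $q=1$ gives

$$R\le(\|\xi\|-s)/L\lesssim\varepsilon/L.$$

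Lemma 5 completes the proof of Theorem 3. □

### E.5 Proof of Corollary 4

Suppose $(2s)^p=j$ is an integer. Feasibility requires $k>j$. By Theorem 3, the required order holds exactly when $k-j+1/2\ge m$, that is, when $k\ge m+j$.

Now suppose $j-1<(2s)^p<j$. Feasibility requires $k\ge j$. By Theorem 2, the required order holds exactly when $k\ge m+j-1$. In (14) we may take $\xi+V=\{y_1=\dots=y_j=1/2\}$, with $\xi$ supported on these $j$ coordinates. Only $j$ frequencies then depend on $L$.

If at most $j-1$ frequencies are adjustable, let $\eta$ collect the frozen ones. Dirichlet's theorem gives an unbounded sequence of lengths with $u(L\eta)\to0$. Along this sequence, every choice of the adjustable frequencies eventually satisfies

$$d(L\theta)\le(j-1)^{1/p}/2+o(1)<s.$$

Thus $R_\theta=0$ at those lengths, and the robust cost is infinite by Lemma 5. □
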